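# An exact formula for the random fractional matching problem and its finite-size corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact formula for the average optimal cost of the fractional matching problem on any finite graph with a loop at each vertex, for independent integrable weights with arbitrary laws. The disorder on the edges is integrated out, leaving a convex problem with one exponential variable per vertex. We apply the formula to the complete graph on $n$ vertices, with or without loops. For i.i.d. non-negative weights with finite mean and density $w^r(\eta_0+\eta_1w+\cdots)$ near the origin, $r\ge0$, we determine the average optimal cost with relative error $o(1/n)$. For $r=0$ this proves the replica prediction. The fluctuation term, which vanishes at $r=0$, is nonzero for all sufficiently large $r$.

## 1 Introduction and main results

Consider a finite graph with vertex set $\mathcal V$ and real weights $w_e$. Loops and parallel edges are allowed. For $e=ij$ put $\partial e=\mathbf e_i+\mathbf e_j$, so that a loop has $\partial e=2\mathbf e_i$. Given capacities $x\in[0,\infty)^{\mathcal V}$, let

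$$F(x)=\min\Big\{\sum_e w_em_e:\ m_e\ge0,\ \sum_em_e\,\partial e=x\Big\}.\tag{1.1}$$

Thus $F(1_S)$ is the optimal cost of a fractional matching of the vertices in $S$.

In the *random fractional matching problem* (RFMP) the graph is $\mathcal K_n$ and the weights are i.i.d. As in [Mal19, Chap. 4], we write $\varepsilon=-1$ if there are no loops. We write $\varepsilon=+1$ if every vertex has a loop of weight $2w$, with $w$ an independent sample of the same law. The average optimal cost is denoted by $\overline E_n$.

The leading order of random matching problems was predicted by Mézard and Parisi [MP85] and established in [Ald01, Wäs12]. Finite-size corrections were computed with replicas in [MP87, PR02], and for densities behaving as $w^r$ in [Car+17]. For the RFMP with density $1-\mu w+\cdots$, the prediction of [Luc+18, Mal19] is

$$\overline E_n=\frac{\zeta(2)}2+\frac1n\Big[(\mu-1)\zeta(3)+\frac{1-\varepsilon}4\zeta(2)\Big]+o\Big(\frac1n\Big).\tag{1.2}$$

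The fluctuations around the saddle point could not be evaluated there. Their contribution was inferred to vanish from Wästlund's theorem [Wäs10]: for mean-one exponential weights and $\varepsilon=+1$,

$$\overline E_n=\sum_{k=1}^n\frac{(-1)^{k-1}}{k^2}.\tag{1.3}$$

Like Parisi's formula for the assignment problem [LW04, NPS05], this result relies on the exponential law of the weights. For general laws, the closest exact result is due to Xu [Xu26]. It expresses the mean cost of assigning i.i.d. sources to fixed targets as the mean of a transport cost with Dirichlet masses. That setting is bipartite, with an independent cost vector for each source. Our first theorem requires neither property.

Let $q_e(t)=\inf\{w:\mathbb P(w_e>w)\le e^{-2t}\}$ and define the *deterministic* convex problem

$$C(x)=\min\Big\{\sum_e\int_0^{m_e}q_e(t)\,dt:\ m_e\ge0,\ \sum_em_e\,\partial e=x\Big\}.$$

Throughout, $X=(X_i)$ consists of independent exponential variables of mean one.

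**Theorem 1.** *Suppose that every vertex has a loop and that the weights are independent and integrable. Then*

$$2^{-|\mathcal V|}\sum_{S\subseteq\mathcal V}\mathbb E F(1_S)=\frac12\,\mathbb E\,C(X),\tag{1.4}$$

*and consequently*

$$\mathbb EF(1_{\mathcal V})=\frac12\sum_{S\subseteq\mathcal V}(-1)^{|\mathcal V\setminus S|}\,2^{|S|}\,\mathbb E\,C(X1_S).\tag{1.5}$$

The loops serve only to make the problems feasible. For example, loops of weight zero and negative edge weights give the maximum-weight fractional matching problem.

To state the asymptotic result, let $d=r+1$ and $\lambda(t)=t^r\mathbb 1_{t>0}/\Gamma(d)$. Let $\Lambda$ and $\Psi$ be the first and second primitives of $\lambda$ that vanish on $(-\infty,0]$. Put $Rh(u)=\int\lambda(u+v)h(v)\,dv$. The Mézard–Parisi equation is

$$G=Rf,\qquad f=e^{-G}.\tag{1.6}$$

Let $A(u,v)$ be the kernel of $R(1+fR)^{-1}$, constructed in Section 3, and set

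$$I_k=\iint(u+v)_+^k\,\lambda(u+v)f(u)f(v)\,du\,dv .$$

**Theorem 2.** *Let $r\ge0$ and $\varepsilon=\pm1$. Let the weights be non-negative with finite mean, and have density $w^r\sum_{k\ge0}\eta_kw^k$ near the origin, with $\eta_0>0$. Put $s_n=(n\eta_0\Gamma(d))^{-1/d}$. Then*

$$\frac{\overline E_n}{n\,s_n}=\frac d2I_0+\sum_{k=1}^{\lfloor d\rfloor}c_ks_n^k+\frac{\Delta^T_r+\Delta^L_r+\Delta^F_r}{n}+o\Big(\frac1n\Big).\tag{1.7}$$

*Here $c_k$ is a polynomial without constant term in $\eta_1/\eta_0,\dots,\eta_k/\eta_0$, with $c_1=-\eta_1I_1/(2\eta_0)$, and*

$$\Delta^T_r=-\frac{I_d}{2\Gamma(d+1)},\qquad \Delta^L_r=\frac{2^d-1-\varepsilon}2\int_0^\infty\Lambda(u)f(u)\,du,$$

$$\Delta^F_r=-\frac14\iint A(u,v)\big[f(\max(u,v))-2f(u)f(v)\big]\,du\,dv .$$

**Theorem 3.** *We have $\Delta_0^F=0$, and (1.2) holds under the hypotheses of Theorem 2 with $r=0$, $\eta_0=1$, $\eta_1=-\mu$. On the other hand,*

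$$\lim_{r\to\infty}r\,\Delta^F_r=-\frac{2-\zeta(2)}{2e}\ne0 .$$

The paper is organized as follows. Section 2 proves Theorem 1 and Section 3 studies (1.6). Section 4 proves Theorem 2, first for a binomial number of vertices and then for a fixed one. Section 5 treats $r=0$ and $r\to\infty$. An estimate on odd cycles is deferred to Appendix A.

## 2 The exact formula

By linear programming duality, $F(x)$ is the maximum of $x\cdot y$ over the *feasible* vectors $y$, those with $y\cdot\partial e\le w_e$ for all $e$. If all $x_i>0$, the maximizers form a polytope $P(x)$, which is the subdifferential of $F$ at $x$. Given an optimal $m$, this polytope consists of the feasible vectors with equality on the support of $m$. Hence:

(★) On a connected component of the support, $y\in P(x)$ can vary only if the component is bipartite. It then varies by adding a constant on one side and subtracting it on the other. The two sides have the same total capacity.

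If $m$ is an extreme point, each component is a tree or contains exactly one cycle, which is odd. For unit capacities the components are single edges, loops and odd cycles.

### 2.1 Exponential capacities

In this subsection the weights are fixed.

**Lemma 4.** *For every vector $b$ of non-negative integers,*

$$F(b)=\mathcal LF(b):=\sum_{i:\,b_i>0}\frac{b_i}2\big[F(b+\mathbf e_i)-F(b-\mathbf e_i)\big].$$

*Proof.* Discard the vertices with $b_i=0$. Let $y_i^-$ and $y_i^+$ be the minimum and maximum of $y_i$ on $P(b)$. By (★), the function $t\mapsto F(b+t\mathbf e_i)$ has kinks only at integers. Therefore

$$F(b+\mathbf e_i)-F(b)=y_i^+,\qquad F(b)-F(b-\mathbf e_i)=y_i^- .$$

(For assignments, this relation between marginal costs and extreme dual prices is classical [Leo83].)

The polytope $P(b)$ is defined by inequalities $\pm(y_i+y_j)\le c$. If $y_i+y_j\le c$ holds on it, then $y_i^++y_j^-\le c$ and $y_i^-+y_j^+\le c$. The same reasoning applies to the other sign. Thus $(y^++y^-)/2\in P(b)$, which is the claim. ∎

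**Proposition 5.** *If $S$ is a uniform random subset of $\mathcal V$, then $\mathbb EF(X)=2\,\mathbb EF(1_S)$.*

*Proof.* For $0<\gamma\le2$, let the $b_i$ be i.i.d. with generating function

$$g_\gamma(z)=\frac{\gamma(1+z)}{\gamma(1+z)+2(1-z)} .$$

This is the law of a fair Bernoulli variable plus an independent geometric variable of ratio $(2-\gamma)/(2+\gamma)$. Direct differentiation gives

$$\gamma\,\partial_\gamma g_\gamma=\tfrac12(1-z^2)\,\partial_zg_\gamma,\qquad \tfrac b2(z^{b+1}-z^{b-1})=-\tfrac12(1-z^2)\,\partial_zz^b .$$

Comparing coefficients, $\gamma\,\partial_\gamma\mathbb EF(b)=-\mathbb E\,\mathcal LF(b)$. Termwise differentiation is allowed because $F$ grows linearly. By Lemma 4, $\gamma\,\mathbb EF(b)=\mathbb EF(\gamma b)$ does not depend on $\gamma$.

At $\gamma=2$ the vector $b$ has the law of $1_S$. As $\gamma\to0$, $\gamma b$ converges in law to $X$ with bounded second moments. ∎

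No independence of the weights was used, so Proposition 5 also applies to Euclidean weights.

### 2.2 Average over the weights

*Proof of Theorem 1.* Suppose first that the weights are bounded. Add at each vertex a second loop of large fixed weight. This changes neither $F$ nor $C$, and keeps the problem feasible when an original edge is removed.

We replace the random linear costs by the deterministic convex ones, one edge at a time. Fix $e$ and the costs of all other edges. Let $g(x)$ be the optimal value without $e$, and let $D(x)$ be the one-sided derivative of the convex function $g$ in the direction $\partial e$. If $e$ has a non-decreasing marginal cost $q$, the optimal value is

$$\min_m\Big[\int_0^mq+g(x-m\,\partial e)\Big]=g(x)-\int_0^\infty\mathbb 1_{x-t\partial e>0}\,\big(D(x-t\,\partial e)-q(t)\big)_+dt .$$

The event $X-t\,\partial e>0$ has probability $e^{-2t}$, also when $e$ is a loop. Given this event, $X-t\,\partial e$ has the law of $X$. The average optimal value is therefore

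$$\mathbb Eg(X)-\int_0^\infty e^{-2t}\,\mathbb E\big(D(X)-q(t)\big)_+dt .\tag{2.1}$$

For $q\equiv w_e$ this equals $\mathbb Eg(X)-\frac12\mathbb E(D(X)-w_e)_+$. Now $w_e$ has the law of $q_e(T)$, with $T$ exponential of rate $2$. Averaging over $w_e$ thus gives (2.1) with $q=q_e$. Hence $\mathbb EF(X)=\mathbb EC(X)$, and Proposition 5 gives (1.4).

For integrable weights, truncate. In $C(X)$ the flow $m_e$ is bounded by an exponential variable of rate $2$. So both sides of (1.4) change by at most a constant times the sum of the $L^1$ truncation errors.

Finally, (1.5) follows by Möbius inversion from (1.4) applied to all induced subgraphs. ∎

### 2.3 Cavity fields

For distinct $i,j\in S$ define

$$a_i=F(1_S)-F(1_{S\setminus i}),\qquad \varphi(t)=F\big(1_{S\setminus\{i,j\}}+t\,\mathbf e_i+(1-t)\mathbf e_j\big),$$

$$\alpha_{ij}=\tfrac12\big(\varphi(0)+\varphi(1)\big)-\varphi(\tfrac12)\ge0 .$$

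By (★), the only possible kink of $\varphi$ in $(0,1)$ is at $1/2$. Its two slopes are $a_i-a_j\mp2\alpha_{ij}$.

Suppose that all weights lie in $[0,L]$. Any change of capacity can be absorbed by loops, so $F$ and $C$ are $L/2$-Lipschitz in each coordinate. In particular $|a_i|\le L/2$ and $\alpha_{ij}\le L/2$.

**Proposition 6.** *In the setting of Theorem 1, let the weights lie in $[0,L]$, let $S$ be uniform, and let $y=\nabla C(X)$.*

1. *Given $i\in S$, the field $a_i$ has the law of $y_i$.*
2. *Given $i,j\in S$, the variable $a_i-a_j\pm2\alpha_{ij}$, with an independent fair sign, has the law of $y_i-y_j$.*

*Proof.* Add at $i$ a loop of weight $2c$. By (2.1), $\mathbb EC(X)$ decreases by $\mathbb E(y_i-c)_+$, while $2\mathbb EF(1_S)$ decreases by $\mathbb E[(a_i-c)_+\mid i\in S]$. These agree for all $c$ by (1.4), which proves the first claim.

For the second, add a vertex $0$ with a loop of weight zero and an edge $0i$ of weight $c-M$. Here $c$ lies in a bounded interval and $M$ is large. Then add an edge $0j$ of weight $-M$. We compute the resulting decrease on both sides, up to terms independent of $c$.

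Before $0j$ is added, the edge $0i$ carries $\min(X_0,X_i)$. Only the event $X_i>X_0$ gives a term depending on $c$. On this event the remaining capacities are again exponential, and $D=c-M-y_i+y_j$. By (2.1), $\mathbb EC(X)$ decreases by $\frac14\mathbb E(c-y_i+y_j)_+$.

On the other side, only the event $0,i,j\in S$ matters, and it has probability $1/8$. On it the decrease of $F(1_S)$ is

$$\max_{0\le t\le1}\,[ct+\varphi(0)-\varphi(t)]=\tfrac12\sum_\pm(c-a_i+a_j\pm2\alpha_{ij})_+ .$$

Use (1.4) and take second derivatives in $c$. ∎

## 3 The saddle-point equation

From now on $r\ge0$. For $\|\theta\|_\infty\le1/2$ let $\lambda_\theta=(1+\theta)\lambda$, and define $\Lambda_\theta,\Psi_\theta,R_\theta$ accordingly. Existence and uniqueness for (1.6) are known [Sal15]. We need the following stable version.

**Lemma 7.** *Equation (1.6) has a unique solution. Let $V$ be a random variable and $G_V(u)=\mathbb E\Lambda_\theta(u+V)$. Suppose that $Y=G_V(V)$ satisfies $\mathbb P(Y\ge1)\ge1/3$ and $\mathbb EY^2\le3$. If $\Lambda_\theta(w_0)=1/2$, then*

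$$G_V(u)\ge\Lambda_\theta(u+w_0/2)/108 .\tag{3.1}$$

*If along a sequence $\|\theta\|_\infty\to0$ and $Y$ tends in law to a mean-one exponential, then $G_V\to G$ locally uniformly.*

*Proof.* Let $G_V(u_0)=1$. Then $\mathbb P(V\ge u_0)\ge1/3$, so $W=\Lambda_\theta(V+u_0)\le3Y$. Since $\mathbb EW=1$, the Paley–Zygmund inequality gives $\mathbb P(V>w_0-u_0)\ge1/108$. One of $u_0$ and $w_0-u_0$ is at least $w_0/2$, and (3.1) follows.

By (3.1), $\Lambda(V)$ is bounded in $L^2$. Hence $G_V(u)\to0$ uniformly as $u\to-\infty$, and the sequence $V$ is tight. For any limit point, $G_V(V)$ is exponential. This says $\mathbb P(V>u)=e^{-G_V(u)}$, which is (1.6).

Such sequences exist. Take $x_i=\log((k+1)/i)$ for $i\le k$, maximize $x\cdot y-\frac1{2k}\sum_{i,j}\Psi(y_i+y_j)$, and let $V$ be a uniformly chosen coordinate of the maximizer. Stationarity gives $G_V(y_i)=x_i$.

For two solutions $G_1,G_2$, put $W_k=G_k^{-1}(X_1)+G_k^{-1}(X_2)$. By (3.1) and (1.6) these variables have exponential tails. Since $\mathbb E[\Lambda(W_k)\mid X_i]=X_i$,

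$$\mathbb E\big[(\Lambda(W_1)-\Lambda(W_2))(W_1-W_2)\big]=0 .$$

By continuity, $W_1=W_2$ wherever $W_1>0$. Taking $X_1=X_2$ shows that the inverses agree at large arguments. Taking only $X_2$ large then gives $G_1=G_2$. ∎

In particular $G(u)\asymp u^d$ as $u\to+\infty$, while $f(u)$ and $G(-u)$ decay at least exponentially. Let $U,U'$ be independent with $\mathbb P(U>u)=f(u)$, so that $G'(u)=\mathbb E\lambda(u+U)$.

The operator $T=\sqrt fR\sqrt f$ is Hilbert–Schmidt on $L^2(\mathbb R)$. Writing $\psi=\sqrt f\,G'b$, we have

$$\langle\psi,(1+T)\psi\rangle=\tfrac12\,\mathbb E\big[\lambda(U+U')\,(b(U)+b(U'))^2\big].$$

This vanishes only for $b=0$, so $1+T$ is invertible. The kernel of $R(1+fR)^{-1}$ is

$$A(u,v)=\lambda(u+v)-\big\langle\sqrt f\,\lambda(u+\cdot),\,(1+T)^{-1}\sqrt f\,\lambda(v+\cdot)\big\rangle .$$

In each variable, the second term grows polynomially at $+\infty$ and decays exponentially at $-\infty$. Thus the integral defining $\Delta_r^F$ converges absolutely.

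Let $\mathcal Y$ be the Banach space with norm

$$\|\delta\|=\sup_{u<0}(1+|u|)^2|\delta(u)|+\sup_{u\ge0}(1+u)^{d+3}|\delta(u)| .$$

On its unit ball, the functions $R\delta$ are locally equicontinuous. They are $O(|u|^{-3})$ at $-\infty$ and $O(u^r)$ at $+\infty$. Hence $fR$ is compact on $\mathcal Y$. If $(1+fR)\delta=0$, then $(1+T)\sqrt fR\delta=0$, so $\delta=0$. Therefore $1+fR$ is invertible on $\mathcal Y$.

The same bounds show that $(\delta,\theta)\mapsto f+\delta-e^{-R_\theta(f+\delta)}$ is analytic near $0$, from $\mathcal Y\times L^\infty$ to $\mathcal Y$. By the implicit function theorem, for small $\theta$ and $z\in\mathcal Y$ the equation

$$h=e^{-R_\theta h}+z\tag{3.2}$$

has a unique solution with $\|h-f\|$ small, and this solution is analytic in $(\theta,z)$. Write $f_\theta=e^{-G_\theta}$ for the solution with $z=0$. It obeys the same tail bounds as $f$, and

$$h-f_\theta=(1+fR)^{-1}z+O\big(\|z\|(\|z\|+\|\theta\|_\infty)\big).\tag{3.3}$$

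Finally, define

$$\mathcal B_\pi(h,\theta)=\int\big[\pi(R_\theta h(u))-\pi(0)\mathbb 1_{u<0}\big]du+\tfrac12\langle h,R_\theta h\rangle .$$

Let $\mathcal B(\theta)$ be its value for $\pi(t)=e^{-t}$ and $h=f_\theta$. This is an analytic function of $\theta$. Since $f_\theta$ is a stationary point,

$$\mathcal B'(0)\theta=-\tfrac12\iint(\theta\lambda)(u+v)f(u)f(v)\,du\,dv .\tag{3.4}$$

For constant $\theta$, scaling gives $\mathcal B(\theta)=(1+\theta)^{-1/d}\mathcal B(0)$. Comparing with (3.4), $\mathcal B(0)=dI_0/2$.

## 4 Finite-size corrections

A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. We write $a\lesssim b$ if $a\le n^{o(1)}b$ up to a negligible term.

### 4.1 Rescaling and truncation

Divide all weights by $s_n$ and truncate them at $L=\log^4n$. If $\varepsilon=-1$, add loops of weight $L$.

The truncation and the added loops change the average cost by a negligible amount, by an expansion argument of the type used in [FS07]. Consider the non-loop edges of weight at most $\tau=\log^2n$. By a union bound, outside an event of negligible probability every vertex set $B$ has at least $\min(2|B|,0.6n)$ neighbours along them.

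Let $y$ be an optimal dual vector of the truncated problem. If $y\ge c$ on $B$, then $y\le\tau-c$ on these neighbours. Hence $y\ge c-\tau$ on their partners in the optimal solution, which are at least as numerous. Start from the maximum of $y$. After $O(\log n)$ steps the set contains two neighbouring vertices, so $\max y=O(\tau\log n)<L/2$. Thus no edge or loop of weight $L$ is used. On the exceptional event, bound the cost by that of a fixed Hamiltonian cycle, whose conditional mean is polynomial in $n$.

On $[0,L)$ the hazard rate of an edge weight is $\lambda_{\theta_n}/n$, where

$$\theta_n(t)=\sum_{k=1}^{\lfloor d\rfloor}\frac{\eta_k}{\eta_0}s_n^kt^k+\frac{\Lambda(t)}n+o\Big(\frac1n\Big)$$

uniformly. Set $\theta_n=0$ beyond $L$, and write $\lambda_n,R_n,f_n,G_n,\dots$ for the corresponding objects.

Each Taylor coefficient of $\mathcal B$ is continuous for the weaker norm $\sup_t|\theta(t)|e^{-\sqrt t}$. Indeed, the coefficients of $f_\theta$ are obtained recursively by applying $(1+fR)^{-1}$ to functions $fg$. Here $g$ grows at most as $e^{O(\sqrt u)}$ on the right and decays exponentially on the left. The resulting coefficients decay exponentially on both sides.

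Since $e^{-\sqrt L}$ is negligible, the cutoff can be removed from every coefficient. Expanding to a sufficiently high fixed order and using (3.4) gives

$$\mathcal B(\theta_n)=\frac d2I_0+\sum_{k=1}^{\lfloor d\rfloor}c_ks_n^k+\frac{\Delta_r^T}n+o\Big(\frac1n\Big).\tag{4.1}$$

Keeping this law of the weights fixed, let $\overline F_k$ be the average optimal cost on $k$ vertices. We must evaluate $\overline F_n$.

### 4.2 A binomial number of vertices

Apply Theorem 1 to $2n$ vertices, so that $K=|S|$ is binomial with mean $n$ and variance $n/2$. The convex conjugate of $m\mapsto\int_0^mq_e$ has derivative $-\frac12\log\mathbb P(w_e>t)$. Convex duality therefore gives

$$C(x)=\max_{y\le L/2}\Big\{x\cdot y-\frac1{4n}\sum_{i,j}\Psi_n(y_i+y_j)+\frac1{2n}\sum_ip_n(y_i)\Big\},$$

where $p_n(u)=\frac12\Psi_n(2u)-(1+\varepsilon)\Psi_n(u)$. Let $C_0$ be the same maximum without $p_n$.

Put $\xi(t)=\frac1{2n}\#\{i:X_i>t\}-e^{-t}$. By Bernstein's inequality and a union bound, outside an event of negligible probability we have, uniformly,

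$$e^{-\log^2n}\le X_i\le\log^2n,\qquad|\xi(t)|\lesssim n^{-1/2},\qquad|\xi(t)-\xi(t')|\lesssim\sqrt{|t-t'|/n}+1/n .\tag{4.2}$$

We work on this event. The quantities averaged below have second moments polynomial in $n$, so its complement can be ignored.

**The maximizer.** Let $y$ be the maximizer for $C(X)$ or for $C_0(X)$. Put $h(u)=\frac1{2n}\#\{i:y_i>u\}$ and $\widetilde G=R_nh$. The optimality conditions give

$$\big|\widetilde G(y_i)-\min(X_i,\widetilde G(L/2))\big|\lesssim1/n .$$

We have $\widetilde G(L/2)\ge2$. Otherwise a positive fraction of the $y_i$ would equal $L/2$, making $\widetilde G(L/2)$ large. Thus (3.1) applies. It shows that $\widetilde G(L/2)\gg\log^2n$, so the constraint $y\le L/2$ is inactive.

It follows that $z=h-e^{-\widetilde G}$ satisfies $|z|\lesssim n^{-1/2}$. Moreover $z$ vanishes for $u<-L/2$, and $|z(u)|\le e^{-cu}$ for $u>L/2$. Hence $\|z\|\lesssim n^{-1/2}$.

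Lemma 7 gives $\widetilde G\to G$ locally uniformly. The tails are controlled by (3.1) and by $\widetilde G(u)=O(|u|^{-3})$ at $-\infty$. So $\|h-f\|\to0$, and (3.3) yields

$$\|h-f_n\|\lesssim n^{-1/2}.\tag{4.3}$$

The difference $C-C_0$ lies between the values of $\int p_n'h$ at the two maximizers. Hence $C-C_0=2\Delta_r^L+o(1)$.

**The maximum.** For $C_0$ we have $\widetilde G(y_i)=X_i$ exactly, so $z=\xi(\widetilde G)$. Let $\pi(t)=\frac1{2n}\sum_i(X_i-t)_+$. Then

$$\frac1{2n}\sum_iX_i\mathbb 1_{y_i>u}=\pi(\widetilde G(u))+\widetilde G(u)h(u),\qquad\frac1{4n^2}\sum_{i,j}\Psi_n(y_i+y_j)=\langle h,R_nh\rangle .$$

Integrating the first identity shows that $C_0=2n\,\mathcal B_\pi(h,\theta_n)$. Also $\mathbb E\,\mathcal B_\pi(f_n,\theta_n)=\mathcal B(\theta_n)$, because $\mathbb E\pi(t)=e^{-t}$.

Put $\delta=h-f_n$, $g=R_n\delta$ and $z_0=\xi(G)$. By (4.2), (4.3) and the tail bounds,

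$$\|\xi(G_n+tg)-z_0\|=O(n^{-1/2-c})$$

for some $c>0$, uniformly in $t\in[0,1]$. Since $\pi'(t)=-e^{-t}-\xi(t)$, Taylor's formula and (3.3) give

$$\begin{aligned}\mathcal B_\pi(h,\theta_n)-\mathcal B_\pi(f_n,\theta_n)&=\tfrac12\langle g,f_ng+\delta\rangle-\langle g,z_0\rangle+o(1/n)\\&=-\tfrac12\langle z_0,Az_0\rangle+o(1/n).\end{aligned}$$

The covariance of $z_0$ is $[f(\max(u,v))-f(u)f(v)]/(2n)$. By (1.4),

$$\mathbb E\,\overline F_K=n\mathcal B(\theta_n)+\Delta_r^L-\frac14\iint A(u,v)\big[f(\max(u,v))-f(u)f(v)\big]du\,dv+o(1).\tag{4.4}$$

### 4.3 A fixed number of vertices

The alternating sum (1.5) is too unstable for asymptotics. We instead compare $\overline F_n$ with $\mathbb E\overline F_K$ by a cavity computation. It uses the following estimate, proved in Appendix A.

**Proposition 8.** *For the weights of Section 4.1 on $k$ vertices, $\mathbb E\,\alpha_{12}^2\lesssim1/n$ uniformly in $n/2\le k\le2n$.*

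For the graph on $k$ vertices put

$$G^{(k)}(v)=\frac1n\sum_{i\le k}\Lambda_n(v+a_i),\qquad\beta_k=\mathbb E\int_{-L/2}^{L/2}\big(G^{(k)}-G_n\big)^2dv .$$

**Lemma 9.** $\mathbb E\,\beta_K\lesssim1/n$.

*Proof.* Let $\widehat\Lambda$ equal $\Lambda_n$ on $(-\infty,L]$, be linear on $[L,2L]$, and vanish from $2L$ on. With $y=\nabla C(X)$, put

$$Z_a(v)=\frac1n\sum_{i\in S}\widehat\Lambda(v+a_i),\qquad Z_y(v)=\frac1{2n}\sum_i\widehat\Lambda(v+y_i).$$

By Proposition 6 these functions have the same mean. Their squared $L^2$ norms are double sums of the autocorrelation of $\widehat\Lambda$, evaluated at $a_i-a_j$ and $y_i-y_j$ respectively. This autocorrelation and its second derivative are $\lesssim1$. Propositions 6 and 8 therefore give

$$\big|\mathbb E\|Z_a\|_2^2-\mathbb E\|Z_y\|_2^2\big|\lesssim1/n+\mathbb E\,\alpha_{12}^2\lesssim1/n .$$

Let $Z(v)=\int\widehat\Lambda'(v+u)f_n(u)\,du$. By (4.3), $\mathbb E\|Z_y-Z\|_2^2\lesssim1/n$, so the same bound holds for $Z_a$. On $|v|\le L/2$ we have $Z_a=G^{(K)}$, and $Z-G_n$ is negligible. ∎

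**Adding a vertex.** Add a vertex $0$ to the graph on $k$ vertices. Its edges may be left untruncated, with hazard rate $\lambda_n/n$, since edges heavier than $L$ are never used. Put $V_i=w_{0i}-a_i$. The description of the extreme points gives

$$a_0=\min\Big\{\frac{w_{00}}2,\ \min_iV_i,\ \min_{i<j}\Big(\frac{V_i+V_j}2-\alpha_{ij}\Big)\Big\}.$$

The probability that $w_{00}<L$ is $\lesssim1/n$. The third entry lowers the minimum by at most

$$\sum_{i<j}\big(\alpha_{ij}-\tfrac12|V_i-V_j|\big)_+\mathbb 1_{w_{0i},w_{0j}\le L}.$$

The densities of the weights on $[0,L]$ are $\lesssim1/n$, so this sum has mean $\lesssim\mathbb E\alpha_{12}^2$. Thus, for $n/2\le k\le2n$,

$$\mathbb E\big|a_0-\min(L/2,\min_iV_i)\big|\lesssim\frac1n,\qquad\mathbb P\big(\min_iV_i>v\mid a_1,\dots,a_k\big)=e^{-G^{(k)}(v)}.\tag{4.5}$$

We now choose a test function for which the linearized recursion telescopes. The function

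$$\chi=G_n-R_n(1+f_nR_n)^{-1}(f_nG_n)$$

grows at most polynomially and satisfies $R_n(f_n(1-\chi))=\chi$. Set

$$\psi(u)=\int\Lambda_n(u+v)f_n(v)(1-\chi(v))\,dv,\qquad\phi(u)=u-\psi(u).$$

Then $\psi'=\chi$ and $\phi'=1-\chi$. Let $\psi_k=\mathbb E\psi(a_1)$ on $k$ vertices, with $\psi_0=0$. We have

$$\mathbb E\int\phi'f_nG^{(k)}=\frac kn\psi_k,\qquad\bar\psi:=\int\phi'f_nG_n=\int f_n\chi=\langle f,Af\rangle+o(1).$$

In particular,

$$|\psi_k-\bar\psi|\lesssim\sqrt{\beta_k}+|k-n|/n .\tag{4.6}$$

Compute $\mathbb E\phi(a_0)$ from (4.5), using

$$e^{-G^{(k)}}=f_n-f_n(G^{(k)}-G_n)+O\big((G^{(k)}-G_n)^2\big).$$

The result is $\mathbb E\phi(a_0)=c_*-\frac kn\psi_k+\epsilon_k$, where $c_*$ does not depend on $k$ and $|\epsilon_k|\lesssim\beta_k+1/n$. For $k<n/2$ we use only $|\epsilon_k|\lesssim1$. Since $\mathbb Ea_0=\overline F_{k+1}-\overline F_k$,

$$\overline F_{k+1}-\overline F_k=c_*+(\psi_{k+1}-\psi_k)-\frac{k-n}n\,\psi_k+\epsilon_k .\tag{4.7}$$

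**Summation.** Multiply (4.7) by $\omega_k=\mathbb P(K>k)-\mathbb 1_{k<n}$ and sum over $k$. We have $\sum_k\omega_k=0$ and $\sum_k(k-n)\omega_k=n/4$. Log-concavity of the binomial law gives $|\omega_k|=O(\sqrt n\,\mathbb P(K=k))$.

By Lemma 9, (4.6) and the Cauchy–Schwarz inequality,

$$\Big|\mathbb E\overline F_K-\overline F_n-(\mathbb E\psi_K-\psi_n)+\tfrac14\bar\psi\Big|\lesssim n^{-1/2}.$$

Also $\beta_n\le\mathbb E\beta_K/\mathbb P(K=n)\lesssim n^{-1/2}$, so (4.6) gives $\mathbb E\psi_K-\psi_n\to0$. Hence

$$\overline F_n=\mathbb E\overline F_K+\tfrac14\langle f,Af\rangle+o(1).$$

Together with (4.1) and (4.4), this proves Theorem 2. ∎

## 5 The cases $r=0$ and $r\to\infty$

### 5.1 The $r=0$ case

Here $f(u)=1/(1+e^u)$. One has $I_0=\zeta(2)$ and $I_1=2\zeta(3)$ [Mal19, App. A.4], and $\int_0^\infty uf(u)\,du=\zeta(2)/2$. Thus (1.7) is (1.2) with the additional term $\Delta_0^F/n$. The constant $\Delta_0^F$ depends on neither $\mu$ nor $\varepsilon$, so (1.3) shows that it vanishes.

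### 5.2 The limit $r\to\infty$

As in [Mal19, Sect. 3.4], substitute $u\to\Gamma(d+1)^{1/d}(\frac12+\frac ud)$. The kernel becomes $\lambda(t)=(1+t/d)_+^{d-1}$, and $\Delta_r^F$ acquires the factor $\Gamma(d+1)^{1/d}/d\to1/e$. We work in the new variables.

By (3.1), the right tail of $U$ is uniformly sub-Gaussian for $d\ge2$. Also $G(u)\le e^u\,\mathbb Ee^U$. Every limit point therefore satisfies $G(u)=e^u\,\mathbb Ee^U$ and $\mathbb EG(U)=1$. Hence $U\to\log X_1$ in law.

Put $J=\mathbb E\lambda(U+U')$, which tends to $1$. Define

$$B(u,v)=\lambda(u+v)-\frac{G'(u)G'(v)}J=\frac1J\,\mathbb E\big[\lambda(u+v)\lambda(U+U')-\lambda(u+U')\lambda(U+v)\big].$$

We have $d(e^{-t}\lambda(t)-1)\to-t-t^2/2$, and the left side is uniformly $O(1+t^2)$. Consequently $dB=O(e^{u+v}(1+u^2)(1+v^2))$ and

$$dB(u,v)\to-\kappa(u)\kappa(v),\qquad\kappa(u)=e^u\big(u-\Gamma'(2)\big).$$

Since $B(fG')=0$, the kernel decomposes as $A=G'\otimes G'/(2J)+B(1+fB)^{-1}$. The second term is $B$ up to a kernel of order $d^{-2}$ with the same envelope.

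If $g(u)=\int_{-\infty}^ug'$, then

$$\iint g'(u)g'(v)\big[f(\max(u,v))-2f(u)f(v)\big]du\,dv=\mathbb Eg(U)^2-2(\mathbb Eg(U))^2 .$$

For $g=G$ this vanishes, because $G(U)$ is exponential. For $g'=\kappa$, the limit of $g(U)$ is $X_1(\log X_1-\Gamma'(2)-1)$. Its mean is $-1$ and its second moment is $2\zeta(2)-2$.

The integral defining $\Delta_r^F$ is thus asymptotic to $2(2-\zeta(2))/d$ in the new variables. This completes the proof of Theorem 3. ∎

## 6 Conclusions and perspectives

Theorem 1 reduces the average cost of a non-bipartite matching relaxation to a convex problem without edge disorder. On the complete graph it separates the corrections due to the weight law, the loops and the fluctuations. The vanishing of the last contribution at $r=0$ is not a general property of fractional matchings.

A resolvent term of similar form occurs in the two lowest replica sectors in [PR02, App. A.1], where it is shown to vanish for $r=0$. This suggests re-examining those sectors for integer matchings with $r\ne0$, which we have not done. We have also not treated $-1<r<0$. Our remainder estimate does not settle the absence of an $n^{-3/2}$ term, observed numerically in [Luc+18].

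## Appendix A. Proof of Proposition 8

A positive $\alpha_{12}$ produces a path along which the dual variables can be shifted with alternating signs. We close this path into an odd cycle and count such cycles by switching arguments. A change of variables from weights to dual potentials is also used, for assignments, in [Mor26].

### A.1 A measure on paths and cycles

All graphs below have between $n/4$ and $4n$ vertices. Replace each non-loop edge by a Poisson process of parallel edges with intensity $\lambda_n(t)\,dt/n$. This does not change the law of $F$. For given capacities, the optimal $m$ is almost surely unique.

Call an instance *tame* if every feasible dual vector satisfies

$$\sum_i\Lambda_n(y_i+5)\le n(\log\log n)^3 .$$

Outside an event of negligible probability, an instance is tame, and remains so after deleting the edges of any disjoint paths and cycles.

To see this, consider dyadic values $t\le L$ larger than a constant. A union bound shows that a vertex set containing no edge of weight at most $t$ has size $O(n\log t/\Lambda(t))$. The deletions increase this bound by at most a factor three. The set $\{i:y_i>t/2\}$ is of this kind, and $y\le L/2$. Summing over $t$ gives $O(n\log^2L)$.

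Take an instance $\omega$ with $k$ unmarked vertices and marked vertices $1,\dots,\ell$. Let $Q(\omega)\subset\mathbb R^\ell$ consist of the vectors that extend to a feasible dual vector whose unmarked part is optimal for the unmarked graph. Fourier–Motzkin elimination preserves inequalities of the form $\pm y_i\pm y_j\le c$, with $i=j$ allowed. The marked variables occur only with positive signs. Hence

$$Q=\{y:y_i+y_j\le D_{ij}\text{ for all }i,j\},\qquad D_{ij}=\max_Q(y_i+y_j).\tag{A.1}$$

For a union $H$ of disjoint paths and cycles on the marked vertices, define the measure

$$\frac{(k+\ell)!}{k!\,n^\ell}\;\mathbb 1_{y\in Q(\omega)}\prod_{ij\in H}\lambda_n(y_i+y_j)\;dy\,\mathbb P(d\omega).\tag{A.2}$$

Two vertices with negative values cannot be adjacent in $H$.

For a single path or cycle in the order $1,\dots,\ell$, let $\sigma_i=(-1)^i$. Call $(\omega,y)$ *$\rho$-stable* if $y\pm\rho\sigma\in Q(\omega)$. Let $\mathsf p_k(\ell,\rho)$ be the mass of the tame $\rho$-stable configurations for the path. For odd $\ell\ge3$, let $\mathsf c_k(\ell,\rho)$ be the mass of all $\rho$-stable configurations for the cycle.

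We use the Mecke formula [LP18, Thm. 4.4]. It computes an expected sum over tuples of distinct Poisson points by adding those points and integrating against their intensity.

An added odd cycle belongs to the optimal solution exactly when the vector $y$ determined by its weights lies in $Q(\omega)$. The Jacobian is $2$, and there are two orientations. Thus $\mathsf c_k(\ell,0)$ is the expected number of vertices on $\ell$-cycles of the optimal solution on $k+\ell$ vertices.

Likewise, for three odd cycles, (A.2) counts ordered triples of vertices on distinct cycles of the given lengths. In both cases the non-tame configurations have negligible mass.

### A.2 Switchings

Let $0\le\rho\le1$. Each of the following operations, applied a bounded number of times, loses at most a factor $n^{o(1)}$ in mass.

*Deletion.* Remove an edge or a non-isolated vertex from $H$. Stability and tameness are preserved. The omitted factors $\lambda_n$ are $\lesssim1$, and an omitted variable lies in $[-L/2,L/2]$.

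*Addition.* Take a tame $\rho$-stable configuration, and extensions $y^\pm$ of $y\pm\rho\sigma$. Add new marked vertices. By tameness, the following holds with probability at least $n^{-o(1)}$:

- every edge from a new vertex to an old vertex $i$ has weight above $5+\max(y_i^+,y_i^-)$;
- all edges and loops among the new vertices have weight above $10$.

The new vertices can then be given arbitrary values in $[1,4]$ and arbitrary signs, preserving stability. Joining them in $H$ to each other, or to vertices with non-negative values, adds factors $\lambda_n$ bounded below.

**Short cycles.** Let $M_s^\nu$ be the number of vertices on cycles of length between $3$ and $s$ in the optimal solution on $\nu$ vertices. There are at least $(M_s^\nu-2s)_+^3/8$ ordered triples of non-negative vertices on distinct such cycles.

Open each of the three cycles after its chosen vertex. Delete the next vertex if it is negative, and the next edge otherwise. Join the three paths into one odd cycle, using one new vertex for each deleted vertex and two for each deleted edge. Each total length arises from $O(s^2)$ triples of lengths. Hence

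$$\mathbb E(M_s^\nu-2s)_+^3\lesssim s^2\max_{0\le j\le6}\mathbb EM_{9s}^{\nu+j}.$$

By Jensen's inequality, $\mathbb EM_s^\nu/s\lesssim1+\max_j(\mathbb EM_{9s}^{\nu+j}/9s)^{1/3}$. Iterate an arbitrarily large fixed number of times and use $M\le4n$. For $n/2\le\nu\le3n$ this gives

$$\mathbb EM_s^\nu\lesssim s .\tag{A.3}$$

**Long stable cycles.** We claim that, for $0<\rho\le1$,

$$\rho\,\ell\;\mathsf c_k(\ell,\rho)\lesssim\mathsf c_k(\ell+4,\rho/4).\tag{A.4}$$

A cycle can be opened as above in at least $(\ell-1)/2$ places without touching the edge from $\ell$ to $1$. Fill the opening with four new vertices, or five if a vertex was deleted. The old signs are unchanged.

Give all new vertices but one, say $u$, values in $[1,4]$. Let $b\ge5$ be the largest value of $y_u$ allowed by (A.1), and let $(u,j)$ be an inequality that is tight there. Order the new vertices so that $\sigma_u=\sigma_j$. This is possible because they occupy at least two positions of each sign.

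Choose $y_u\in(b-\rho,b-\rho/2)$. The result is $\rho/4$-stable but not $\rho$-stable. Every inequality violated by $y\pm\rho\sigma$ involves $u$, and at most two vertices can have this property. A given final configuration therefore arises from only boundedly many openings and orderings. The choice of the opening gives the factor $\ell$ in (A.4), and integration over $y_u$ gives the factor $\rho$.

Fix $\delta>0$. Iterating (A.4) a large fixed number of times shows that $\mathsf c_k(\ell,\rho)$ is negligible when $\ell\ge n^\delta/\rho$. Since $\delta$ is arbitrary, (A.3) gives

$$\sum_\ell\mathsf c_{\nu-\ell}(\ell,\rho)\lesssim1/\rho\qquad(1/n\le\rho\le1).$$

**Paths.** Delete the negative endpoints of a path, and close it into an odd cycle with two or three new vertices. The preceding bound yields, for $n/2\le\nu\le2n$,

$$\sum_\ell\mathsf p_{\nu-\ell}(\ell,\rho)\lesssim1/\rho .\tag{A.5}$$

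### A.3 End of the proof

On $\nu$ vertices, give vertices $1$ and $2$ capacity $1/2$ and all others capacity one. Suppose that $\alpha_{12}>0$. Then $y_1-y_2$ ranges over an interval of length $4\alpha_{12}$ on the optimal dual polytope.

By (★), vertices $1$ and $2$ lie on opposite sides of one tree component of the optimal solution. A leaf of capacity one would saturate its neighbour, so this tree is a path from $1$ to $2$. Along the path the optimal dual vectors are $y^0+t\sigma$, with $t$ in an interval of length $2\alpha_{12}$. The $\rho$-stable values of $t$ form an interval of length $2(\alpha_{12}-\rho)_+$.

The change of variables from $t$ and the path weights to $y$ has Jacobian one. A path has one edge fewer than it has vertices. Summing over its endpoints, the Mecke formula and (A.5) therefore give

$$\nu(\nu-1)\,\mathbb E(\alpha_{12}-\rho)_+\lesssim n\sum_\ell\mathsf p_{\nu-\ell}(\ell,\rho)\lesssim n/\rho\qquad(1/n\le\rho\le1).$$

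Since $\alpha_{12}\le L/2$, we conclude that

$$\mathbb E\,\alpha_{12}^2=2\int_0^{L/2}\mathbb E(\alpha_{12}-\rho)_+\,d\rho\lesssim1/n .\qquad∎$$
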